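\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\title{Hard instances with many solutions\\ for GUC and Randomized GUC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}[1]{\overline{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be the fraction of assignments that satisfy a formula.
For every $k\ge4$ we construct linear-size formulas in $k$-CNF,
with $\mu<1/4$, on which the DPLL-type algorithm GUC avoids
exponential running time with probability at most $(4\mu)^{g_k}$,
where $g_k=(2/9+o(1))2^k/k$. The exponent is optimal up to a
constant factor: on every formula in $k$-CNF, GUC succeeds without
backtracking with probability at least $\mu^{(4+o(1))2^k/k}$. For
Randomized GUC the optimal exponent is $1$ for all $k\ge4$. We also
construct, for every $\varepsilon>0$, polynomial-size formulas with
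$N$ variables and clauses of length $O(\log N)$ such that
$\mu\ge1-1/N$ and GUC, even with restarts (but without learning),
makes $2^{(1-\varepsilon)N}$ choices with high probability.
\end{abstract}

\section{Introduction}
A DPLL-type algorithm \cite{DP,DLL} searches for a satisfying
assignment by fixing variables one at a time and backtracking from
contradictions. A satisfiable formula is hard for it if its
heuristic is likely to enter an unsatisfiable branch that takes
long to refute. Nikolenko \cite{Nik} constructed such formulas in
$k$-CNF, $k\ge4$, for two heuristics. The first, GUC \cite{CF},
satisfies a random literal of a shortest clause. The second,
Randomized GUC, selects a variable in the same way and gives it a
random value.

A result of this kind has two parameters: the time spent in the
wrong branch, and the probability of avoiding that branch. The
natural benchmark for the second one is the \emph{density} $\mu$ of
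the formula, that is, the probability that a blind guess satisfies
it. On the formulas of \cite{Nik}, GUC avoids the wrong branch with
probability of order $\mu$, and Randomized GUC with probability of
order $\mu^{2/3}$. So these formulas do not show that either
algorithm is worse than guessing. We ask how small the two
probabilities can be made for a given $\mu$.

Later work extended the lower bounds to wider classes of
algorithms. Alekhnovich, Hirsch and Itsykson \cite{AHI} treated
myopic and drunk algorithms (see also \cite{Its}), and Li et al.\
\cite{LFVPG} showed that restarts can speed up drunk algorithms
exponentially. Achlioptas, Beame and Molloy \cite{ABM} proved
exponential bounds for certain DPLL-type algorithms on random
formulas with $N$ variables and $\Theta(2^kN/k)$ clauses; such
formulas have expected density $e^{-\Theta(N/k)}$. On the positive
side, the PPZ algorithm succeeds with probability at least
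$\mu^{1-1/k}$ \cite{CIKP}. Hirsch \cite{Hir} showed that a formula
in $k$-CNF can be satisfied by fixing $O(2^k(k+\log\frac1\mu))$
variables, which breadth-first splitting finds (see also
\cite{CNW}). At each free step GUC follows such a partial
assignment with probability at least $1/k$, so for small $\mu$ it
succeeds with probability at least $\mu^{O(2^k\log k)}$. We know of
no better earlier bound for GUC, and of no examples approaching it.

In this paper we show that the right answer for GUC is
$\mu^{\Theta(2^k/k)}$. For every $k\ge4$ we give linear-size
formulas on which it avoids exponential time with probability at
most $(4\mu)^{g_k}$, where $g_4>1.3$, $g_{10}>28$, and
$g_k=(2/9+o(1))2^k/k$ as $k\to\infty$. Then we prove that on
\emph{every} formula in $k$-CNF it succeeds without backtracking
with probability at least $\mu^{(4+o(1))2^k/k}$. For Randomized GUC
we raise the exponent $2/3$ arbitrarily close to $1$, which is
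optimal. We also show that a very high density is compatible with
almost exhaustive search. For every $\varepsilon>0$ and all large
$k$, GUC with restarts needs $2^{(1-\varepsilon)N}$ choices on
certain formulas in $k$-CNF of density at least
$(1-2^{-\eta k})^N$, where $\eta=\eta(\varepsilon)>0$. If clauses
of length $O(\log N)$ are allowed, the density can be $1-1/N$.

Section 2 fixes the notation, and Section 3 recalls the
unsatisfiable formulas that we use. The examples for GUC are built
in Section 4, and Section 5 proves the matching bound. Section 6
deals with Randomized GUC, and Section 7 lists open problems.

\section{Preliminaries}
We mostly keep the notation of \cite{Nik}. Clauses and assignments
are sets of literals without complementary pairs, and a formula is
a finite set of clauses. It is \emph{in $k$-CNF} if its clauses
have at most $k$ literals. For a set of literals $S$ and a formula
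$E$ we put $\n S=\{\n l\mid l\in S\}$ and
$S\vee E=\{S\cup C\mid C\in E\}$. The formula $F[I]$ is what
remains of $F$ when all literals of $I$ are made true, and $C_i^F$
is the set of clauses of $F$ of length $i$. A literal is
\emph{pure} if it occurs in $F$ and its negation does not. The
\emph{density} $\mu(F)$ is the probability that a uniformly random
assignment to all variables satisfies $F$.

Both algorithms repeatedly choose a literal $l$ and pass from the
current formula $F$ to $F[l]$. The choice is \emph{forced} if
$\{l\}\in F$ or $l$ is pure, and \emph{free} otherwise. A
\emph{contradiction} is an empty clause or a pair of opposite unit
clauses. On meeting one, the algorithm returns to its latest free
choice and replaces it by the opposite literal, which counts as a
new forced choice. The running time is the number of choices. The
\emph{first descent} lasts until the formula first becomes empty or
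contains a contradiction. It \emph{succeeds} in the former case,
and it makes at most one choice per variable.

A \emph{restart strategy} may abandon a run at any moment and begin
a new one on the original formula, with fresh random bits. Suppose
that one run finishes within $T$ choices with probability at most
$p$. Since $T$ choices allow at most $T$ runs, every restart
strategy finishes within $T$ choices with probability at most $pT$.

\section{Hard unsatisfiable formulas}
For an unsatisfiable formula $G$, let $D(G)$ be the least number of
leaves in a decision tree that queries variables and falsifies a
clause of $G$ at every leaf. This is also the least number of
leaves in a tree-like resolution refutation of $G$. Clearly,
$D(G[I])\le D(G)$ for every assignment $I$, and $D(G')\ge D(G)$ for
every unsatisfiable $G'\subseteq G$. We need two known results.

\begin{thm}[\cite{CS}]\label{cs}
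There is $\delta_0>0$ such that for all large $n$ some
unsatisfiable formula $G$ with at most $n$ variables and $O(n)$
clauses, each of length exactly $3$, has $D(G)\ge2^{\delta_0n}$.
\end{thm}

\begin{thm}[\cite{PI}]\label{pi}
For every $\varepsilon>0$ there are $k_0$ and $b$ such that for all
large $n$ some unsatisfiable formula $G$ in $k_0$-CNF with at most
$n$ variables and at most $bn$ clauses has
$D(G)\ge2^{(1-\varepsilon)n}$.
\end{thm}

We put $\delta=\delta_0/3$. Passing to a minimal unsatisfiable
subset, we assume that these formulas have no pure literals. For a
set $P$ of new variables, let $G^P$ be the union of the formulas
$Q\vee G$ over all $2^{|P|}$ clauses $Q$ whose set of variables is
$P$. This formula is unsatisfiable, has no pure literals, and
satisfies $G^P[P]=G$.

Suppose that one of our algorithms refutes a formula $H$ in $s$
choices. Then $D(H)\le s+2$, by induction on $s$. Indeed,
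$D(H)\le2$ if $H$ contains a contradiction. A unit clause $\{l\}$
gives $D(H)\le D(H[l])+1$, and a pure literal gives
$D(H)\le D(H[l])$. A free choice gives
$D(H)\le D(H[l])+D(H[\n l])$, and in this case both $l$ and $\n l$
are counted as choices. Hence we have the following.

\begin{lem}\label{trap}
If GUC or Randomized GUC reaches an unsatisfiable formula $H$ such
that $H[I]=G$ for some assignment $I$, then it makes at least
$D(G)-2$ choices.
\end{lem}

The idea of hiding $G$ behind a literal that the heuristic is
induced to falsify comes from \cite{Nik}, and all our examples use
it.

\section{Hard dense formulas for GUC}
\begin{figure}[ht]
\centering
\fbox{\parbox{11.5cm}{
{\bf Input:} a nonempty formula $F$ without contradictions.
\begin{enumerate}
\item If $F$ has unit clauses, return the literal of a random one.
\item Otherwise, if $F$ has pure literals, return a random one.
\item Otherwise, take a random shortest clause $C$ of $F$. GUC
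returns a random element of $C$. Randomized GUC returns a random
element of $C\cup\n C$.
\end{enumerate}}}
\caption{How the two algorithms choose a literal}\label{step}
\end{figure}

Fig.~\ref{step} shows the two heuristics in the form studied in
\cite{Nik}; all random choices are uniform. The original GUC of
\cite{CF} omits step 2. Our proofs are valid with or without this
step.

In the first example, GUC is offered many opportunities to make a
mistake, and each of them costs very little density. Let $k\ge4$,
$t\ge1$ and $N\ge4kt$. Take $G$ from Theorem~\ref{cs} with
$n=\lfloor N/2\rfloor$. Introduce new variables $z_1,z_2$, a set
$P$ of $k-4$ variables, and $t$ \emph{blocks}. The $i$th block
consists of a set $A_i$ of $3$ variables and a set $B_i$ of $k-3$
variables. The formula $F$ consists of $\{z_1\}\vee G^P$,
$\{z_2\}\vee G^P$ and, for each $i$, the three clauses
$$
\{\n{z_1},\n{z_2}\}\cup B_i,\qquad \n{B_i}\cup A_i,\qquad
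B_i\cup\n{A_i}.
$$
The first clause of each block has length $k-1$, and all other
clauses of $F$ have length $k$. The last two clauses of a block
serve only to exclude pure literals.

Every solution makes $z_1$ and $z_2$ true. Given this, the $i$th
block is violated in two disjoint cases: all of $B_i$ is false, or
all of $B_i$ is true and all of $A_i$ is false. Their probabilities
are $8\cdot2^{-k}$ and $2^{-k}$, so
$\mu(F)=\frac14(1-9\cdot2^{-k})^t$.

Consider the first descent while $z_1,z_2$ are unassigned and some
block is untouched. The first choice in a block is made in its
first clause. If it selects a variable of $B_i$, the block is
reduced to one clause of length $k-1$, whose variables occur
nowhere else. Pure literals occur only in such leftover clauses.
Thus each step either removes a leftover clause and changes nothing
else, or is a free choice in the first clause of an untouched
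block. A step of the second kind selects $\n{z_1}$ or $\n{z_2}$
with probability $2/(k-1)$. The probability of passing all blocks
without this happening is $\left(\frac{k-3}{k-1}\right)^t$.

If it does happen, the current formula contains $G^P$ and is
unsatisfiable. Making all remaining variables outside $G$ true
turns it into $G$. By Lemma~\ref{trap}, GUC then makes at least
$D(G)-2>2^{\delta N}$ choices, provided that $N$ is large. We have
obtained our first lower bound.

\begin{thm}\label{lower}
There are absolute constants $\delta,a,N_0>0$ such that for all
$k\ge4$, $t\ge1$ and $N\ge\max(N_0,4kt)$ there is a formula in
$k$-CNF with at most $N$ variables, at most $a2^kN$ clauses and
density $\mu=\frac14(1-9\cdot2^{-k})^t$, on which GUC finishes
within $2^{\delta N}$ choices with probability at most
$$
\left(\frac{k-3}{k-1}\right)^t=(4\mu)^{g_k},\qquad
g_k=\frac{\ln\bigl(1-\frac2{k-1}\bigr)}{\ln(1-9\cdot2^{-k})}
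=\left(\frac29+o(1)\right)\frac{2^k}{k}.
$$
\end{thm}

This example spends $k$ variables on a choice that is wrong with
probability about $2/k$, and the variables $z_1,z_2$ keep its
density below $1/4$. In the second example almost every choice is
wrong, and no variable has a prescribed value.

Fix $\varepsilon\in(0,1)$, let $k$ be large in terms of
$\varepsilon$, and let $N\ge k^2$. Put
$$
R=\lceil2^{2+16/\varepsilon}\rceil,\quad
r=\Bigl\lfloor\frac{k}{20R}\Bigr\rfloor,\quad j=2Rr,\quad
t=\Bigl\lfloor\frac{\varepsilon N}{12r}\Bigr\rfloor,\quad
M=t(r+1).
$$
Then $j\le k/10$ and $k\le\varepsilon N/48$, so
$M\ge\varepsilon N/12-r\ge\varepsilon N/16\ge3j$. Take disjoint
sets of variables $Z$, $P$, $B_1,\ldots,B_t$ with $|Z|=4j$,
$|P|=2j$ and $|B_i|=3r$. Together they contain at most
$\varepsilon N/2$ variables. On the remaining variables take $G$
from Theorem~\ref{pi}, applied with $\varepsilon/2$. Then
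$$
D(G)\ge2^{(1-\varepsilon/2)^2N}>2^{(1-\varepsilon)N}+2.
$$
The formula $F$ consists of
\begin{itemize}
\item[(a)] the clauses $S\cup T$ for all $S\subseteq Z$ with
$|S|=j$, all $i$, and all $T\subseteq B_i$ with $|T|=2r$;
\item[(b)] the formulas $\n S\vee G^P$ for all $S\subseteq Z$ with
$|S|=3j$;
\item[(c)] the clauses $\{\n y\}\cup P$ for all
$y\in B_1\cup\dots\cup B_t$.
\end{itemize}
Its clauses have length at most $5j+k_0\le k$, and their number is
at most $(2^{4j+3r}+2^{6j}b+1)N\le2^kN$.

An assignment satisfies $F$ if each $B_i$ has more than $r$ true
variables, $Z$ has fewer than $3j$, and $P$ has at least one. These
$t+2\le N$ events are independent. By Hoeffding's inequality, an
event of the first kind fails with probability at most $e^{-r/6}$,
and the second event with probability at most $e^{-j/2}$. The last
one fails with probability $2^{-2j}$. Since $r\ge k/(40R)$, we get
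$$
\mu(F)\ge(1-e^{-r/6})^N\ge(1-2^{-\eta k})^N,\qquad
\eta=\frac1{240R}.
$$

Call $B_i$ \emph{finished} once $r+1$ of its variables are true;
all its clauses of type (a) are then satisfied. Follow the first
descent until either $3j$ variables of $Z$ are true or all $B_i$
are finished. We claim that until then every choice is of one of
two kinds. It is either a free choice in a clause of type (a) that
still has all its $j+2r$ literals, or a forced choice of $\n y$
with $y$ in a finished set.

Suppose that this has been so up to now. Then no surviving clause
of type (a) has been shortened. At least $j$ variables of $Z$ and
at least $2r$ variables of each unfinished $B_i$ are unassigned, so
each of these variables occurs positively in a surviving clause of
type (a). Each also occurs negatively, in (b) or in (c). No clause
of type (b) is satisfied, so the variables of $P$ and $G$ occur
with both signs. Hence the only pure literals are negations of
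variables from finished sets. Finally, the surviving clauses of
types (b) and (c) contain all variables of $P$, so their length is
at least $2j>j+2r$. The claim follows.

Each free choice in this period therefore falls outside $Z$ with
probability $2r/(j+2r)=1/(R+1)$, whatever the history. To finish
all $B_i$, GUC must make $M$ such choices before it makes
$3j\le M$ choices in $Z$. The probability of this is at most
$$
\binom{2M}{M}(R+1)^{-M}\le(4/R)^M\le2^{-16M/\varepsilon}\le2^{-N}.
$$
Otherwise $3j$ variables of $Z$ become true, and the current
formula contains $G^P$. Making all remaining variables outside $G$
true leaves exactly $G$, so Lemma~\ref{trap} applies. This gives
our second lower bound.

\begin{thm}\label{dense}
For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that for all
sufficiently large $k$ and all $N\ge k^2$ there is a formula in
$k$-CNF with at most $N$ variables, at most $2^kN$ clauses and
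density at least $(1-2^{-\eta k})^N$, on which GUC finishes within
$2^{(1-\varepsilon)N}$ choices with probability at most $2^{-N}$.
\end{thm}

Take $k=\lceil(2/\eta)\log_2N\rceil$ and recall the bound for
restarts from Section 2.

\begin{cor}\label{almost}
For every $\varepsilon\in(0,1)$ and all large $N$ there is a
formula with at most $N$ variables and polynomially many clauses of
length $O(\log N)$ that has density at least $1-1/N$, and on which
GUC with any restart strategy finishes within
$2^{(1-\varepsilon)N}$ choices with probability at most
$2^{-\varepsilon N}$.
\end{cor}

\section{The limit of hardness for GUC}
We now show that the exponent in Theorem~\ref{lower} has the right
order. It suffices to find a function $\Phi$ on formulas such that
$\mu(F)^c\le\Phi(F)\le1$, that vanishes on unsatisfiable formulas,
and whose expectation does not decrease in a step of GUC. At the
end of the first descent $\Phi$ equals $1$ in case of success and
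$0$ otherwise, so the probability of success is then at least
$\mu(F)^c$.

The function $\mu(F)^c$ itself does not work, since every literal
of a clause may be false in most solutions. We therefore allow the
uniform distribution to be replaced, at a price, by any product
distribution. (Maximizing over weights of the variables to obtain a
quantity suited to induction is reminiscent of Gurvits's capacity
\cite{Gur}; we use no results about it.)

Fix $\theta>0$, let $k$ be large in terms of $\theta$, and put
$$
c=(4+2\theta)\frac{2^k}{k}.
$$
In particular, $4\le k\le c\le2^k$. Let $X$ be the set of variables
of the input. A \emph{bias} $q$ gives every literal a number
$q_l\in[0,1]$, with $q_l+q_{\n l}=1$. Let $\mu_q(F)$ be the
probability that $F$ is satisfied when the variables are
independent and each literal $l$ is \emph{false} with probability
$q_l$. Define
$$
W(F,q)=\mu_q(F)^c\prod_{x\in X}(4q_xq_{\n x})^2,\qquad
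\Phi(F)=\max_qW(F,q).
$$
All factors of $W$ are at most $1$, and the uniform bias gives
$\Phi(F)\ge\mu(F)^c$. If $F$ is unsatisfiable, then $\Phi(F)=0$. If
$l$ is pure, then $F[l]\subseteq F$, so $\Phi(F[l])\ge\Phi(F)$.
Steps 1 and 3 of GUC both return a uniformly random literal of a
clause. So it remains to prove that for every satisfiable $F$ and
every clause $C\in F$ of length $m\le k$,
\begin{equation}\label{goal}
\Phi_C:=\frac1m\sum_{l\in C}\Phi(F[l])\ \ge\ \Phi(F).
\end{equation}

\paragraph{Choosing the bias.}
The quantity $\xi=\xi(q)=\sum_{l\in C}\ln(2q_l)$ measures how far
$q$ leans against $C$: the clause is false with probability
$h=2^{-m}e^\xi$. Put $\beta=(4+\theta)/m$ if $m>k/2$, and $\beta=0$
otherwise. Let
$$
\omega(\xi)=\begin{cases}
\beta(e^\xi-1-\xi),&\xi>0,\\
0,&\xi\le0.
\end{cases}
$$
This function is nonnegative, nondecreasing and continuously
differentiable. Let $q$ maximize $W(F,q)e^{\omega(\xi(q))}$. This
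expression is continuous on the cube of biases, vanishes on its
boundary and is positive at its center, so $q$ is an interior
point. From now on $W$, $\xi$, $h$, $\omega$ and
$\lambda=\omega'(\xi)\ge0$ denote the values at this $q$. Since the
function $\omega$ is nonnegative, $We^\omega\ge\Phi(F)$. Hence
(\ref{goal}) will follow from
\begin{equation}\label{goal2}
\Phi_C\ge We^\omega.
\end{equation}
We estimate $\Phi_C$ in two ways, one for small $\xi$ and one for
large $\xi$.

\paragraph{The first estimate.}
Fix $l\in C$ and put
$$
\rho=\frac{\mu_q(F[l])}{\mu_q(F)}\ge0,\qquad
u=\frac{q_l}{1-q_l}-1>-1,\qquad \alpha=1+\frac\lambda c\ge1.
$$
The formula $F[l]$ does not contain the variable of $l$, so
resetting $q_l$ to $1/2$ does not change $\mu_q(F[l])$. This gives
\begin{equation}\label{reset}
\Phi(F[l])\ge\frac{W\rho^c}{(4q_l(1-q_l))^2}
=W\rho^c\,\frac{(1+u/2)^4}{(1+u)^2}.
\end{equation}
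From $\mu_q(F)=(1-q_l)\mu_q(F[l])+q_l\mu_q(F[\n l])$ we get
$q_l\frac{\partial}{\partial q_l}\ln\mu_q(F)=1-\rho$. At the
maximum, therefore,
$$
0=q_l\frac{\partial}{\partial q_l}(\ln W+\omega)
=c(1-\rho)-2u+\lambda,
$$
that is, $\rho=\alpha-2u/c$. Suppose that $u<1$. By Bernoulli's
inequality,
$$
\Bigl(\frac\rho\alpha\Bigr)^{c/4}
=\Bigl(1-\frac{2u}{c\alpha}\Bigr)^{c/4}
\ge1-\frac u{2\alpha}\ge\frac{1-u/2}{\alpha}>0,
$$
so $\rho^c\ge\alpha^{c-4}(1-u/2)^4$. We substitute this into
(\ref{reset}) and use $(1-u^2/4)^4\ge1-u^2$:
$$
\Phi(F[l])\ge W\alpha^{c-4}\,\frac{1-u}{1+u}
=W\alpha^{c-4}\Bigl(\frac2{q_l}-3\Bigr).
$$
For $u\ge1$ the same inequality holds because its right-hand side
is not positive. By the inequality of arithmetic and geometric
means, the average of $2/q_l$ over $l\in C$ is at least
$4e^{-\xi/m}\ge4-4\xi/m$. Thus
\begin{equation}\label{first}
\Phi_C\ge W\Bigl(1+\frac\lambda c\Bigr)^{c-4}
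\Bigl(1-\frac{4\xi}m\Bigr).
\end{equation}

\paragraph{The second estimate.}
Every solution of $F$ satisfies $C$, and the assignments to the $m$
variables of $C$ that satisfy it have total probability $1-h$. So
one of them, say $I$, has
$$
\mu_q(F[I])\ge\frac{\mu_q(F)}{1-h}\ge e^h\mu_q(F).
$$
Take $l\in I\cap C$. Let $q'$ be obtained from $q$ by making each
of the other $m-1$ literals of $I$ false with probability $1/c$.
Then $\mu_{q'}(F[l])\ge(1-1/c)^{m-1}\mu_q(F[I])$. Each of the $m-1$
changed variables contributed a factor of at most $1$ to the
product in $W$, and
$$
\Bigl(1-\frac1c\Bigr)^c
\Bigl(\frac4c\Bigl(1-\frac1c\Bigr)\Bigr)^2\ge\frac1{c^2}.
$$
Hence $\Phi(F[l])\ge W(F[l],q')\ge We^{ch}c^{-2(m-1)}$. Keeping
only this term of $\Phi_C$ and using $m\le c\le2^k$, we obtain
\begin{equation}\label{second}
\Phi_C\ge We^{ch}c^{-2m}\ge We^{ch-2k^2}.
\end{equation}

\paragraph{Combining the estimates.}
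We verify (\ref{goal2}) in four cases.
\begin{enumerate}
\item $\xi\le0$. Then $\omega=\lambda=0$, and (\ref{first})
suffices.

\item $\xi>0$ and $m\le k/2$. Then $\omega=0$ and
$ch\ge c2^{-k/2}\ge2k^2$, so (\ref{second}) suffices.

\item $\xi>4\ln k$ and $m>k/2$. Since $2^k/k\ge2^m/m$, we have
$ch\ge(4+2\theta)e^\xi/m$, while $\omega\le(4+\theta)e^\xi/m$. So
$ch-\omega\ge\theta k^3\ge2k^2$, and (\ref{second}) suffices again.

\item $0<\xi\le4\ln k$ and $m>k/2$. Here
$\lambda=\beta(e^\xi-1)=\omega+\beta\xi$. Moreover,
$\lambda\le\beta\xi e^\xi\le\beta\xi k^4$, and $\lambda\le k^4$
because $\beta\le1$. Therefore
$$
(c-4)\ln\Bigl(1+\frac\lambda c\Bigr)
\ge\frac{(c-4)\lambda}{c+\lambda}
\ge\lambda-\frac{\lambda(4+\lambda)}c
\ge\omega+\beta\xi\Bigl(1-\frac{2k^8}c\Bigr).
$$
Also $4\xi/m\le32(\ln k)/k<1$, and $\ln(1-x)\ge-x/(1-x)$ for
$0\le x<1$. Now (\ref{first}) gives
$$
\ln\frac{\Phi_C}W\ge\omega+\frac\xi m
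\left((4+\theta)\Bigl(1-\frac{2k^8}c\Bigr)
-\frac4{1-32(\ln k)/k}\right).
$$
The expression in the large parentheses tends to $\theta$ as
$k\to\infty$, so it is positive for large $k$.
\end{enumerate}

This establishes (\ref{goal}). Small values of $k$ are covered as
well, at the expense of the constant, since a formula in $k$-CNF is
also in $k'$-CNF for every $k'>k$. We arrive at the main theorem.

\begin{thm}\label{upper}
There are numbers $\gamma_k=(4+o(1))2^k/k$ such that for every $k$
and every formula $F$ in $k$-CNF the first descent of GUC succeeds
with probability at least $\mu(F)^{\gamma_k}$.
\end{thm}

The proof never used that $C$ is a shortest clause, so the theorem
holds for any rule of selecting the clause. It shows that the
exponent $g_k$ in Theorem~\ref{lower} is optimal up to a factor of
$18+o(1)$. It also shows that Theorem~\ref{dense} fails with
$\eta=1$, and that the clauses in Corollary~\ref{almost} cannot all
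have length $o(\log N)$.

The two bounds together locate the clause length at which restarts
stop making GUC efficient on dense formulas. Let $k=k(N)$. If
$2^k/k=O(\log N)$ and $\mu(F)\ge1/8$, then the first descent
succeeds with probability $N^{-O(1)}$, and it suffices to restart
at every contradiction. Suppose instead that
$2^k/(k\log N)\to\infty$ along some sequence of values of $N$.
Decreasing $k$ if necessary, we may assume that also
$k\le\frac12\log_2N$. Theorem~\ref{lower} with
$t=\lfloor2^k/18\rfloor$ gives formulas of density at least $1/8$
on which a run finishes within $2^{\delta N}$ choices with
probability at most $e^{-2t/k}$. This decreases faster than any
power of $N$, and the bound for restarts from Section 2 applies.

\begin{cor}
GUC with a suitable restart strategy makes a polynomial expected
number of choices on all formulas in $k(N)$-CNF with at most $N$
variables and density at least $1/8$ if and only if
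$$
k(N)\le\log_2\log_2N+\log_2\log_2\log_2N+O(1).
$$
\end{cor}

Theorem~\ref{upper} gives no useful constant for $k=3$, but in this
case a simpler function works. Let $\kappa=\log_2(3/2)$ and
$$
\Psi(F)=\mu(F)\,\mu(C_3^F)^\kappa.
$$
Then $\mu(F)^{\log_23}\le\Psi(F)\le1$, and $\Psi$ vanishes on
unsatisfiable formulas. Let $F$ be a satisfiable formula in
$3$-CNF. Let $\sigma$ be its uniformly random solution, and let
$p_l$ be the probability that $l$ is true in $\sigma$, so that
$\mu(F[l])=2p_l\mu(F)$. The second factor of $\Psi$ never
decreases, because $C_3^{F[l]}\subseteq C_3^F$. The first factor
does not decrease in a forced choice. Its expectation does not
decrease in a choice from a clause $\{l,l'\}$, because
$p_l+p_{l'}\ge1$.

It remains to consider a free choice from a clause $C$ of length
$3$, in which case $F=C_3^F$. Let $r_l$ be the probability that
$\sigma$ remains a solution when the variable of $l$ is flipped.
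The formula $C_3^{F[l]}$ is satisfied by all solutions of $F$ and
by their flips, so its density is at least $(2-r_l)\mu(F)$. By
concavity, $(2-r_l)^\kappa\ge(3-r_l)/2$. Thus
$\Psi(F[l])\ge p_l(3-r_l)\Psi(F)$, and we need
$$
\sum_{l\in C}p_l(3-r_l)\ge3.
$$
This is clear if $\sum_{l\in C}p_l\ge3/2$. Otherwise, let $w$ be
the number of literals of $C$ true in $\sigma$, and let $L$ be the
set of those among them whose flip gives another solution. Then
$r_l=2\Pr[l\in L]$, and $L\ne\emptyset$ implies $w\ge2$. Since
always $w\ge1$,
$$
\sum_{l\in C}p_lr_l=2\,\mathbb E\sum_{l\in L}p_l\le3\Pr[w\ge2]
\le3\,\mathbb E(w-1)=3\sum_{l\in C}p_l-3,
$$
which is the required inequality. So we have an explicit bound.

\begin{thm}\label{three}
For every formula $F$ in $3$-CNF the first descent of GUC succeeds
with probability at least $\mu(F)^{\log_23}$.
\end{thm}

\section{Hard dense formulas for Randomized GUC}
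Randomized GUC is never worse than a blind guess. A forced choice
does not decrease the density. A free choice preserves its
expectation, since $\mu(F)=\frac12(\mu(F[l])+\mu(F[\n l]))$. So the
first descent succeeds with probability at least $\mu(F)$.

In the example of \cite{Nik} the algorithm guesses two variables in
each group of three and deduces the third one, which accounts for
the exponent $2/3$. We use larger groups. Let $r\ge2$, $t\ge1$ and
$N\ge2(rt+3)$, and take $G$ from Theorem~\ref{cs} with
$n=\lfloor N/2\rfloor$. Introduce a set $Z=\{z_1,z_2,z_3\}$ and $t$
groups of $r$ variables each. The formula $F$ consists of
\begin{itemize}
\item the formulas $\{z\}\vee G$ for $z\in Z$;
\item the clauses $\{y\}\cup\n Z$ and $\{\n y\}\cup Z$ for every
variable $y$ of every group;
\item the clauses $\{y,y'\}$ for all distinct $y,y'$ from the same
group.
\end{itemize}
Its solutions are exactly the assignments that make all $rt+3$ new
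variables true, so $\mu(F)=2^{-rt-3}$.

Suppose that so far the algorithm has only made some group
variables true, and that some group still has two unassigned
variables. Then there are no pure literals, and the shortest
clauses are the surviving clauses $\{y,y'\}$. So the next choice
gives a random value to a variable of such a group. This continues
for $t(r-1)$ steps unless some $y$ is made false, and the
probability that none is made false is $2^{-t(r-1)}$. After the
first false value the current formula is unsatisfiable. Making
$z_1$ false and all other remaining variables outside $G$ true
turns it into $G$. Lemma~\ref{trap} now yields our last result.

\begin{thm}\label{rguc}
On every formula $F$ the first descent of Randomized GUC succeeds
with probability at least $\mu(F)$. On the other hand, there are
absolute constants $\delta,a,N_0>0$ such that for all $r\ge2$,
$t\ge1$ and $N\ge\max(N_0,2rt+6)$ there is a formula in $4$-CNF
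with at most $N$ variables, at most $arN$ clauses and density
$\mu=2^{-rt-3}$, on which Randomized GUC finishes within
$2^{\delta N}$ choices with probability at most $(8\mu)^{1-1/r}$.
\end{thm}

For fixed $r$ these formulas have linear size. For $t=1$ they have
at most quadratic size, and the probability is at most $16\mu$.

\section{Further work}
We have found the optimal exponent for Randomized GUC when $k\ge4$,
and its order of growth for GUC. The constant in front of $2^k/k$
lies between $2/9$ and $4$. We do not know its value, or whether it
depends on the pure literal rule. We also do not know whether GUC
attains the exponent $\log_23$ of Theorem~\ref{three}, or whether
$\eta$ in Theorem~\ref{dense} can be made independent of
$\varepsilon$.

Between the two algorithms lies a family of heuristics that satisfy
the selected literal with a fixed probability $p\in(1/2,1)$. It
would be interesting to see how the exponent grows from $1$ to
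$\Theta(2^k/k)$ with $p$. Finally, our restarts carry no clauses
from one run to the next, and an analogue of
Corollary~\ref{almost} for algorithms that learn clauses remains to
be found.

\end{document}
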